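# The Optimal Number of Iterations for Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

In each iteration, a boosting algorithm asks an oracle for one column of a game matrix with $n$ rows and entries in $[-1,1]$. Exponential weights comes within $\epsilon$ of the value of the game after $2\ln n/\epsilon^2$ calls. Its output can be thinned to fewer columns afterwards, but this saves no calls. We show that the optimal worst-case number of calls is $(2+o(1))\ln(n\epsilon^2)/\epsilon^2$ as $\epsilon\to0$ and $n\epsilon^2\to\infty$. For deterministic algorithms we also determine it up to a constant factor for all $n\ge2$ and $\epsilon\le\frac12$. In particular, $O(n)$ calls suffice for $\epsilon=1/\sqrt n$, where the bounds for exponential weights and for cutting planes are both of order $n\log n$. The algorithm is totally corrective and runs in polynomial time. The same leading term is optimal for deterministic minimization of $\ell_1$-Lipschitz convex functions over the simplex.

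## 1. Counting oracle calls in the boosting game

A boosting algorithm works with $n$ examples and reaches a class of hypotheses only through an oracle. Following Freund and Schapire (1997) and Nie et al. (2013), we write the class as a matrix $\mathbf U$ with entries in $[-1,1]$, with one row per example and one column per hypothesis. Its value is the best minimum margin of a weighted vote:

$$\mathrm{val}(\mathbf U)=\max_{\mathbf w\in\mathcal S^m}\min_i\,[\mathbf U\mathbf w]_i=\min_{\mathbf d\in\mathcal S^n}\max_j\,[\mathbf d^\top\mathbf U]_j .$$

Here $m$ is the number of columns and $\mathcal S^n$ is the probability simplex. In iteration $t$ the algorithm picks $\mathbf d_t\in\mathcal S^n$. The oracle answers with any column $\mathbf u_t$ whose *edge* $\mathbf u_t^\top\mathbf d_t$ is at least $\mathrm{val}(\mathbf U)$. Let $\mathbf U_t$ consist of the first $t$ answers. We write $T(n,\epsilon)$ for the least number of calls with which a deterministic algorithm, not knowing $\mathbf U$, can always ensure $\mathrm{val}(\mathbf U_t)\ge\mathrm{val}(\mathbf U)-\epsilon$.

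Two upper bounds are classical. Algorithms based on the relative entropy make at most $\lceil 2\ln n/\epsilon^2\rceil$ calls (Freund and Schapire, 1997; Rätsch and Warmuth, 2005; Warmuth et al., 2006). The center of gravity method makes $O(n\log\frac1\epsilon)$ calls (Nemirovski and Yudin, 1983).

Lower bounds come in two types. One can design an adversarial oracle, as Freund (1995) did. One can also exhibit a matrix in which *every* set of $t$ columns falls short of the value. Klein and Young (1999) proved a shortfall of $\Omega(\sqrt{\log n/t})$ for $t$ up to almost $\sqrt n$, and Nie et al. (2013) conjectured that it persists up to a constant fraction of $n$.

Grønlund et al. (2019) refuted this conjecture by showing that the right order is $\sqrt{\log(n/t)/t}$. Their algorithm first collects order $\log n/\epsilon^2$ columns and then discards some of them using the theorem of Spencer (1985). This settles the order of the number of hypotheses to be *kept*. It leaves open how many have to be *trained*, which is the question we answer.

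**Theorem 1** *Let $n\ge2$, $0<\epsilon\le\frac12$ and $L=\ln(n\epsilon^2)$. All constants below are absolute.*

*(a) If $L\ge8$, then*
$$\frac{2L-C\sqrt L}{(1+\epsilon^2)\,\epsilon^2}\ \le\ T(n,\epsilon)\ \le\ \frac{2L+C\ln L}{\epsilon^2}.$$
*The lower bound holds for a fixed $\pm1$ matrix, however the columns are selected.*

*(b) For all such $n$ and $\epsilon$,*
$$T(n,\epsilon)=\Theta\!\left(\frac{\ln(1+n\epsilon^2)}{\epsilon^2}+n\ln\Big(1+\frac1{n\epsilon^2}\Big)\right).$$

*For rational inputs, the upper bounds are attained in time polynomial in $n$, $1/\epsilon$ and the bit length.*

By (a), when $t/\ln n\to\infty$ and $t/n\to0$, the best gap that can be guaranteed after $t$ iterations is

$$(1+o(1))\sqrt{\frac{2\ln(n/t)}{t}}.$$

In this range an algorithm facing an adversarial oracle therefore has, to leading order, the same worst-case guarantee as one that sees the whole matrix and picks the best $t$ columns. The two types of lower bound coincide, constant included.

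For $\epsilon=n^{-\beta/2}$ with $0<\beta<1$ fixed, only a fraction $1-\beta+o(1)$ of the classical $2\ln n/\epsilon^2$ calls is needed. At $\epsilon=n^{-1/2}$ the saving over both classical bounds is a factor of order $\log n$. Neither saving can come from a better regret bound for experts, since regret $\sqrt{2t\ln n}$ is asymptotically optimal (Cesa-Bianchi et al., 1997).

Our contribution is the upper bound. The lower bounds refine known arguments. In related work, Bullins et al. (2026) bound first-order oracle complexity through sequential fat-shattering. Their rates are tight up to logarithmic factors, and such a factor is what is at stake here. Oracle complexity across all dimensions in the Euclidean setting is studied in arXiv:2612.37288.

## 2. Upper bounds with a determinant potential

Our algorithm has the form of TotalBoost (Warmuth et al., 2006): it minimizes a potential over the distributions on which all past hypotheses have a small edge. We change the potential in two ways.

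First, we replace Shannon entropy by the Bose–Einstein entropy

$$h(x)=(1+x)\ln(1+x)-x\ln x,\qquad h''(x)=-\frac1{p(x)},\qquad p(x):=x(1+x).$$

It is applied to the example weights scaled by a factor $k$, which is roughly $1/\epsilon^2$. This lowers the range from about $k\ln n$ to about $k\ln(n/k)$, but gives up curvature on the examples of weight above $1/k$.

Second, we add a determinant that restores the curvature in the directions of the hypotheses received. Determinants of this kind come from the inscribed ellipsoid method (Tarasov et al., 1988), the volumetric barrier (Vaidya, 1996) and the weighted barrier of Lee and Sidford (2014). Ours is arranged so that its size is bounded independently of the number of hypotheses.

**Theorem 2** *Let $n\ge2$, $\epsilon>0$ and $0<\delta\le\frac18$. There is a deterministic algorithm that, for arbitrary answers $\mathbf u_j\in[-1,1]^n$, stops after*
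$$t\ \le\ 1+\frac{2\,h(225\,\delta^{-5}n\epsilon^2)}{(1-\delta)^8\,\epsilon^2}$$
*calls, at which point*
$$\min_{j\le t}\ \mathbf u_j^\top(\mathbf d_j-\mathbf d)\le\epsilon\qquad\text{for all }\mathbf d\in\mathcal S^n.\tag{1}$$

If all edges are at least $\gamma$, then (1) gives $\mathrm{val}(\mathbf U_t)\ge\gamma-\epsilon$. The algorithm does not need to know $\gamma$.

**The algorithm.** Put $\mu=\delta^3/225$ and $k=\mu\delta^2/\epsilon^2$, so that the argument of $h$ in the theorem is $n/k$. If $k<1$, then $h(n/k)\ge\ln n$, and the regret bound $\sqrt{2t\ln n}$ of exponential weights already gives the theorem. We assume $k\ge1$ from now on.

For $\mathbf d\in\mathcal S^n$ let $x_i=k\big((1-\delta)d_i+\delta/n\big)$. These numbers are positive and sum to $k$. Define the slacks, the feasible set and the shifted slacks by

$$\sigma_j(\mathbf d)=\mathbf u_j^\top(\mathbf d_j-\mathbf d)-\epsilon,\qquad K_t=\{\mathbf d\in\mathcal S^n:\sigma_j(\mathbf d)\ge0\text{ for all }j\le t\},$$

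$$s_j(\mathbf d)=\sqrt{(1+\delta)k}+\frac{2(1-\delta)k}{\sqrt\mu}\,\sigma_j(\mathbf d).$$

For nonnegative $\mathbf p\in\mathbb R^n$ and $\boldsymbol\alpha\in\mathbb R^t$ let

$$f(\mathbf p,\boldsymbol\alpha)=\ln\det\Big(\mathbf I+\mathrm{diag}(\mathbf p)\sum_j\alpha_j\mathbf u_j\mathbf u_j^\top\Big)=\ln\sum_{|I|=|J|}\det\big((\mathbf U_t)_{I,J}\big)^2\prod_{i\in I}p_i\prod_{j\in J}\alpha_j.\tag{2}$$

The second form is the Cauchy–Binet formula, where the empty pair contributes $1$. With $p(\mathbf x)=(p(x_i))_i$, the potential on $K_t$ is

$$\Psi_t(\mathbf d)=\max_{\boldsymbol\alpha\ge0}F_t(\mathbf d,\boldsymbol\alpha),\qquad F_t(\mathbf d,\boldsymbol\alpha)=-\sum_ih(x_i)+\mu\Big(f(p(\mathbf x),\boldsymbol\alpha)-\sum_{j\le t}\alpha_js_j(\mathbf d)^2\Big).$$

For $t=0,1,\dots$, the algorithm stops if $K_t$ is empty, in which case (1) holds. Otherwise it queries any distribution $\mathbf d_{t+1}$ within $\ell_1$ distance $\delta\epsilon$ of a minimizer of $\Psi_t$ over $K_t$.

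We show that the potential has a small range and that its minimum rises in every iteration.

**Lemma 3** *For $\mathbf d\in K_t$ the maximum over $\boldsymbol\alpha$ is attained, every maximizer has $\|\boldsymbol\alpha\|_1\le1/\delta$, and $-k\,h(n/k)\le\Psi_t(\mathbf d)\le0$.*

**Proof** By (2), $f(p(\mathbf x),\boldsymbol\alpha)\le\sum_i\ln(1+x_i)+f(\mathbf x,\boldsymbol\alpha)$. Bounding the log determinant by the trace gives $f(\mathbf x,\boldsymbol\alpha)\le k\|\boldsymbol\alpha\|_1$. Since $s_j^2\ge(1+\delta)k$,

$$f(p(\mathbf x),\boldsymbol\alpha)-\sum_j\alpha_js_j^2\ \le\ \sum_i\ln(1+x_i)-\delta k\|\boldsymbol\alpha\|_1\ \le\ k-\delta k\|\boldsymbol\alpha\|_1 .$$

The left side is zero at $\boldsymbol\alpha=\mathbf 0$, which proves the claims about maximizers. As $h(x)\ge\ln(1+x)$ and $\mu\le1$, we get $\Psi_t\le0$. Finally, concavity of $h$ gives $\Psi_t\ge-\sum_ih(x_i)\ge-n\,h(k/n)=-k\,h(n/k)$. ■

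The determinant also depends on $\mathbf d$ through $p(\mathbf x)$, and this dependence need not be convex. The next lemma lets the entropy pay for it. Let

$$B(y,x)=\int_x^y\frac{y-z}{p(z)}\,dz$$

be the Bregman divergence of $-h$.

**Lemma 4** *Let $x,y>0$, $a\ge1$ and $0\le\tau\le\frac{a\,p(x)}{1+a\,p(x)}$. Put $q=\max\{p(y),(1-\delta)p(x)\}$. Then*

$$\frac{(y-x)^2}{q}\le\frac{2B(y,x)}{1-\delta}\tag{3}$$

*and*

$$\tau\ln\frac q{p(x)}-\ln\frac{1+aq}{1+a\,p(y)}\ \ge\ \tau\,\frac{1+2x}{p(x)}\,(y-x)-\frac{25a}\delta B(y,x).\tag{4}$$

**Proof** Inequality (3) holds because $p(z)\le q/(1-\delta)$ between $x$ and $y$.

For (4), let $\phi=\ln p$, so that $\phi'(x)=(1+2x)/p(x)$. We first show

$$\tau\Big(\phi'(x)(y-x)-\ln\frac q{p(x)}\Big)\le8a\,B(y,x).\tag{5}$$

If $y<x/2$, then $\phi'(x)(y-x)\le-\frac12\le\ln(1-\delta)$, so the left side is at most zero. Now let $y\ge x/2$. For all $z\ge x/2$,

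$$\tau\le\frac{a\,p(x)}{1+p(x)}\le\frac{2ax}{1+x}\le\frac{4az}{1+z}\qquad\text{and}\qquad-\phi''(z)\le\frac2{z^2}.$$

Hence $-\tau\phi''(z)\le8a/p(z)$. Taylor's formula with integral remainder, together with $q\ge p(y)$, gives (5).

Next we show

$$\ln\frac{1+aq}{1+a\,p(y)}\le\frac{24a}\delta B(y,x).\tag{6}$$

We may assume $p(y)<(1-\delta)p(x)$, since otherwise the left side is zero. Then $y<x$ and $(y/x)^2\le p(y)/p(x)<1-\delta$. The left side of (6) is at most

$$\int_y^x\frac{a(1+2z)}{1+a\,p(z)}\,dz\ \le\ 3a\int_y^x\frac{dz}{1+z}.$$

The measure $dz/(1+z)$ has an increasing density with respect to $d\ln z$. So at least half of its mass on $[y,x]$ lies on $[\sqrt{xy},x]$, where $1-y/z\ge1-(1-\delta)^{1/4}\ge\delta/4$. Therefore

$$B(y,x)=\int_y^x\Big(1-\frac yz\Big)\frac{dz}{1+z}\ \ge\ \frac\delta8\int_y^x\frac{dz}{1+z},$$

which proves (6). Adding (5) and (6) and using $8\le1/\delta$ gives (4). ■

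The main step is the following lemma. The idea is that if the new constraint can be met cheaply, then the new hypothesis must enlarge the determinant.

**Lemma 5** *Let $\mathbf d,\mathbf d'\in K_t$, let $\boldsymbol\alpha$ maximize $F_t(\mathbf d,\cdot)$, and let $\ell=\nabla_{\mathbf d}F_t(\mathbf d,\boldsymbol\alpha)^\top(\mathbf d'-\mathbf d)$. Write $\mathbf x,\mathbf x'$ for the scaled weights of $\mathbf d,\mathbf d'$ and $B=\sum_iB(x_i',x_i)$.*

*(a) $\Psi_t(\mathbf d')\ge\Psi_t(\mathbf d)+\ell+(1-\delta)B$.*

*(b) If $\mathbf d'\in K_{t+1}$ and $\sigma_{t+1}(\mathbf d)\le-(1-\delta)\epsilon$, then*
$$\Psi_{t+1}(\mathbf d')\ge\Psi_t(\mathbf d)+\ell+\tfrac12(1-\delta)^8k\epsilon^2 .$$

**Proof** Put $\mathbf v=\mathbf x'-\mathbf x$, $\mathbf p=p(\mathbf x)$, $\mathbf p'=p(\mathbf x')$ and $q_i=\max\{p_i',(1-\delta)p_i\}$. For $j\le t$ put

$$s_j=s_j(\mathbf d),\qquad s_j'=s_j(\mathbf d'),\qquad r_j=\frac{s_j'}{s_j}-1>-1,\qquad\alpha_j'=e^{-2r_j}\alpha_j .$$

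Note that $s_j'-s_j=-\frac2{\sqrt\mu}\mathbf u_j^\top\mathbf v$, and that $\|\boldsymbol\alpha'\|_1\le8/\delta$ by Lemma 3. Give the new column $\mathbf u=\mathbf u_{t+1}$ a weight $\theta\in[0,1]$, and let $\boldsymbol\alpha^+=(\boldsymbol\alpha',\theta)$ and $s=s_{t+1}(\mathbf d')$. For part (a) take $\theta=0$, so that the new column plays no role. With $a=9/\delta$, both $\boldsymbol\alpha$ and $\boldsymbol\alpha^+$ have $\ell_1$ norm at most $a$. We bound $F_{t+1}(\mathbf d',\boldsymbol\alpha^+)$ from below in four steps.

*Step 1: changing the row weights.* For column weights $\tilde{\boldsymbol\alpha}$ of $\ell_1$ norm at most $a$, write $f=\ln\det(\mathbf I+\sum_ip_i\mathbf b_i\mathbf b_i^\top)$ with $\mathbf b_i=(\sqrt{\tilde\alpha_j}\,[\mathbf u_j]_i)_j$. Since $\|\mathbf b_i\|_2^2\le a$, at any row weights we have

$$0\le\frac{\partial f}{\partial p_i}\le\mathbf b_i^\top(\mathbf I+p_i\mathbf b_i\mathbf b_i^\top)^{-1}\mathbf b_i\le\frac a{1+ap_i}.\tag{7}$$

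Integrating one coordinate at a time gives

$$f(\mathbf p',\boldsymbol\alpha^+)\ge f(\mathbf q,\boldsymbol\alpha^+)-\sum_i\ln\frac{1+aq_i}{1+ap_i'}.$$

*Step 2: the new column.* Let $\mathbf M=\mathrm{diag}(\mathbf q)^{-1}+\sum_{j\le t}\alpha_j'\mathbf u_j\mathbf u_j^\top$. The determinant formula for a rank one update gives

$$f(\mathbf q,\boldsymbol\alpha^+)=f(\mathbf q,\boldsymbol\alpha')+\ln(1+\theta\,\mathbf u^\top\mathbf M^{-1}\mathbf u).$$

*Step 3: the old columns.* By (2), $f$ is jointly convex in the logarithms of its nonzero arguments. Let $\tau_i=p_i\,\partial f/\partial p_i$ at $(\mathbf p,\boldsymbol\alpha)$. Since $\boldsymbol\alpha$ is a maximizer, $\alpha_j\,\partial f/\partial\alpha_j=\alpha_js_j^2$ at that point. Hence

$$f(\mathbf q,\boldsymbol\alpha')\ge f(\mathbf p,\boldsymbol\alpha)+\sum_i\tau_i\ln\frac{q_i}{p_i}-2\sum_j\alpha_js_j(s_j'-s_j).$$

*Step 4: the penalties.* For $r\ge-1$ we have $e^r-1-r\ge r^2/e$ and $e^r+1+r\ge1/e$. Multiplying these gives $(1+r)^2\le e^{2r}-r^2/8$. Therefore

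$$\alpha_j's_j'^2\ \le\ \alpha_js_j^2-\tfrac18\alpha_j'(s_j'-s_j)^2\ =\ \alpha_js_j^2-\frac{\alpha_j'(\mathbf u_j^\top\mathbf v)^2}{2\mu}.$$

We now combine the four steps and apply (4) to every coordinate. The condition on $\tau_i$ holds by (7). The terms linear in $\mathbf v$ add up to

$$-\sum_ih'(x_i)v_i+\mu\sum_i\tau_i\frac{1+2x_i}{p_i}v_i-2\mu\sum_j\alpha_js_j(s_j'-s_j)=\ell .$$

The entropy contributes a further $B$, and (4) costs $25\mu aB/\delta=\delta B$. So

$$F_{t+1}(\mathbf d',\boldsymbol\alpha^+)\ge\Psi_t(\mathbf d)+\ell+(1-\delta)B+\frac12\sum_{j\le t}\alpha_j'(\mathbf u_j^\top\mathbf v)^2+\mu\Big(\ln(1+\theta\,\mathbf u^\top\mathbf M^{-1}\mathbf u)-\theta s^2\Big).$$

With $\theta=0$ this proves (a).

For (b), let $E=\mathbf v^\top\mathbf M\mathbf v$, which is positive because $\mathbf d'\ne\mathbf d$. By (3) and the Cauchy–Schwarz inequality,

$$\Psi_{t+1}(\mathbf d')-\Psi_t(\mathbf d)-\ell\ \ge\ \frac{(1-\delta)^2}2E+\mu\Big(\ln\Big(1+\frac{\theta(\mathbf u^\top\mathbf v)^2}E\Big)-\theta s^2\Big).\tag{8}$$

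Put $\sigma=\sigma_{t+1}(\mathbf d')\ge0$. The hypothesis on $\mathbf d$ gives $-\mathbf u^\top\mathbf v\ge(1-\delta)^2k\epsilon+(1-\delta)k\sigma$. Comparing this term by term with the definition of $s$, and using $k\epsilon^2=\mu\delta^2$, we obtain

$$\frac{(\mathbf u^\top\mathbf v)^2}{s^2}\ \ge\ \min\Big\{\frac{(1-\delta)^4k\epsilon^2}{1+\delta},\ \frac\mu4\Big\}\ \ge\ (1-\delta)^5k\epsilon^2 .$$

If $E\ge(1-\delta)^6k\epsilon^2$, then (8) with $\theta=0$ proves (b). Otherwise take $\theta=\delta/s^2$, which is at most $1$ because $s^2\ge k\ge1$. The right side of (8) is then at least

$$\mu\Big(\ln\Big(1+\frac\delta{1-\delta}\Big)-\delta\Big)\ \ge\ \frac{\mu\delta^2}2=\frac{k\epsilon^2}2 .\qquad■$$

**Proof of Theorem 2** Suppose that $K_{t+1}$ is nonempty. Let $\mathbf d$ be the minimizer of $\Psi_t$ used by the algorithm, and let $\mathbf d'$ minimize $\Psi_{t+1}$. Since $\|\mathbf d_{t+1}-\mathbf d\|_1\le\delta\epsilon$, we have $\sigma_{t+1}(\mathbf d)\le-(1-\delta)\epsilon$.

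By Lemma 3, $\Psi_t$ is the maximum of the smooth function $F_t$ over a fixed compact set of $\boldsymbol\alpha$. Its directional derivative is therefore the largest directional derivative among the maximizers (Danskin, 1966). The derivative at $\mathbf d$ towards $\mathbf d'$ is nonnegative, so some maximizer has $\ell\ge0$. Lemma 5(b) now gives

$$\min_{K_{t+1}}\Psi_{t+1}\ \ge\ \min_{K_t}\Psi_t+\tfrac12(1-\delta)^8k\epsilon^2 .$$

By Lemma 3, $K_t$ can be nonempty only while $\frac t2(1-\delta)^8k\epsilon^2\le k\,h(n/k)$. ■

**Running time.** Testing whether $K_t$ is empty and computing the final vote are linear programs. Evaluating $\Psi_t$ means maximizing a smooth concave function over $\{\boldsymbol\alpha\ge0:\|\boldsymbol\alpha\|_1\le1/\delta\}$. By Lemma 5(a) and $B\ge\|\mathbf v\|_2^2/(2p(k))$, the function $\Psi_t$ is strongly convex on $K_t$. Its Lipschitz constant is polynomially bounded, because $x_i\ge\delta k/n$. The ellipsoid method (Grötschel et al., 1988), run in the affine hull of $K_t$, therefore finds a valid query in time polynomial in $n$, $1/\epsilon$, $1/\delta$ and the bit length. The tolerance $\delta\epsilon$ lets us round the queries, so their bit lengths do not accumulate.

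## 3. Lower bounds with random and Hadamard matrices

Random matrices were used for this purpose by Klein and Young (1999), and a bound of the right order is due to Grønlund et al. (2019). We give a short version that keeps track of the leading constant.

We use the net theorem of Haussler and Welzl (1987), in the form given by Blumer et al. (1989). For a probability measure on a finite set, a family of subsets of VC dimension $D\ge1$, and $0<\pi\le\frac12$, some $O(\frac D\pi\ln\frac1\pi)$ points meet every member of measure at least $\pi$.

**Lemma 6** *There is a constant $C_0$ with the following property. Suppose that $0<\epsilon\le\frac12$, that $\lambda:=\epsilon^2t\ge1$, and that*
$$\ln(n/t)\ge\tfrac12(1+\epsilon^2)\lambda+C_0\sqrt\lambda .$$
*Then some $\pm1$ matrix $\mathbf U$ with $n$ rows and more than $t$ columns has $\mathrm{val}(\mathbf U)\ge0$ and satisfies $\min_i[\mathbf U\mathbf w]_i<-\epsilon\|\mathbf w\|_1$ for every nonzero real $\mathbf w$ with at most $t$ nonzero entries.*

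**Proof** Let $m=t+\lceil256\lambda t\rceil$, and let $Y$ be the set of vectors in $\{\pm1\}^m$ with nonnegative sum. Every matrix with rows in $Y$ has nonnegative value. We need rows that meet each of the sets

$$A_{\mathbf w}=\{\mathbf y\in Y:\mathbf y^\top\mathbf w<-\epsilon\|\mathbf w\|_1\}.$$

Fix $\mathbf w$, a set $J$ of $t$ indices containing its support, and signs $\xi_j$ with $\xi_jw_j=|w_j|$. Draw the coordinates of $\mathbf y\in\{\pm1\}^m$ independently, with mean $-\epsilon\xi_j$ on $J$ and mean zero elsewhere.

The variable $Z=\mathbf y^\top\mathbf w+\epsilon\|\mathbf w\|_1$ is a sum of independent centered terms of kurtosis $\frac{1+3\epsilon^2}{1-\epsilon^2}\le3$. So $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, and Hölder's inequality gives

$$\tfrac13\,\mathbb EZ^2\le(\mathbb E|Z|)^2\le4\,\mathbb EZ^2\cdot\Pr(Z<0).$$

By Chebyshev's inequality, each of $\sum_Jy_j$ and $\sum_J\xi_jy_j$ is within $7\sqrt t$ of its mean except with probability $\frac1{49}$. Thus, with probability at least $\frac1{12}-\frac2{49}>\frac1{24}$,

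$$Z<0,\qquad\sum_Jy_j\ge-8\sqrt{\lambda t},\qquad-\sum_J\xi_jy_j\le\epsilon t+7\sqrt t .$$

Independently, the coordinates outside $J$ sum to at least $8\sqrt{\lambda t}$ with probability at least $\frac3{32}$, by the Paley–Zygmund inequality and symmetry. The joint event has probability at least $2^{-8}$ and is contained in $A_{\mathbf w}$.

On this event, the logarithm of the density of $\mathbf y$ with respect to the uniform distribution is

$$\sum_J\ln(1-\epsilon\xi_jy_j)\ \le\ -\Big(\epsilon+\frac{\epsilon^3}3\Big)\sum_J\xi_jy_j-\frac\lambda2\ \le\ \tfrac12(1+\epsilon^2)\lambda+8\sqrt\lambda .$$

So $A_{\mathbf w}$ has measure at least $\pi=2^{-8}\exp\big(-\frac12(1+\epsilon^2)\lambda-8\sqrt\lambda\big)$ under the uniform distribution on the cube, and hence also on $Y$.

Each $A_{\mathbf w}$ is cut out by a halfspace in $t$ of the $m$ coordinates. By Sauer's lemma, the VC dimension $D$ of the family is at most $t$ or satisfies $2^D\le\binom mt\big(\frac{eD}{t+1}\big)^{t+1}$. Hence $D=O(t\ln(2\lambda))$. The net theorem supplies at most $t\exp\big(\frac12(1+\epsilon^2)\lambda+C_0\sqrt\lambda\big)\le n$ rows meeting every $A_{\mathbf w}$. Repeat rows to obtain exactly $n$. ■

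For very small $\epsilon$ a bound of this type cannot be tight, because some $n$ columns always attain the value. There we use the bisection oracle of Nemirovski and Yudin (1983) in Hadamard coordinates.

**Lemma 7** *If $N\le n/2$ is a power of two, then $T(n,\epsilon)\ge N\log_4\frac1{4\epsilon\sqrt N}$.*

**Proof** Since rows can be repeated, assume $n=2N$. Let $\mathbf H$ be a Hadamard matrix of order $N$, and let $\mathbf g_1,\dots,\mathbf g_N$ be the columns of $\begin{bmatrix}\mathbf H\\-\mathbf H\end{bmatrix}$.

If $\|\mathbf z\|_\infty\le N^{-1/2}$, then $\|\mathbf H\mathbf z/N\|_1\le\|\mathbf z\|_2\le1$. Stack the positive and negative parts of $\mathbf H\mathbf z/N$ and spread the remaining mass uniformly. This gives a distribution $\mathbf d$ with $\mathbf g_j^\top\mathbf d=z_j$ for all $j$.

The oracle keeps an interval for each $z_j$, initially $[-N^{-1/2},N^{-1/2}]$. While the interval of some $z_j$ is $[c-r,c+r]$ with $r>4\epsilon$, it answers with one of $\pm\frac12(\mathbf g_j-c\mathbf 1)$ that has a nonnegative edge. It then keeps $[c-r,c-\frac r2]$ if the sign was plus, and $[c+\frac r2,c+r]$ otherwise. This lasts for at least the stated number of calls.

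Any $\mathbf z$ in the final box gives a distribution on which every answer has edge below $-\epsilon$, so $\mathrm{val}(\mathbf U_t)<-\epsilon$. Let $\mathbf U$ consist of the answers and the zero column. Then $\mathrm{val}(\mathbf U)=0$, so all answers were legal. ■

**Proof of Theorem 1** (a) For the upper bound, apply Theorem 2 with $\delta=1/L$ and use $h(r)\le\ln r+2$ for $r\ge1$. This gives $(2L+10\ln L+O(1))/\epsilon^2$ calls.

For the lower bound, let $t$ be the integer part of the claimed bound with $C=3(C_0+1)$. For $L$ above a constant we have $1\le\lambda\le2L$ and

$$\tfrac12(1+\epsilon^2)\lambda+C_0\sqrt\lambda\ \le\ L-\ln\lambda\ =\ \ln(n/t).$$

By Lemma 6, no $t$ columns of the resulting matrix come within $\epsilon$ of its value. Enlarging $C$ makes the claim trivial for the remaining $L$.

(b) The displayed expression equals $h(n\epsilon^2)/\epsilon^2$, and it is at least $1$. Since $h$ is concave with $h(0)=0$, we have $h(cr)\le c\,h(r)$ for $c\ge1$. So Theorem 2 with $\delta=\frac18$ gives the upper bound.

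The lower bound follows from (a) when $n\epsilon^2$ is at least a large constant $C_1$. It follows from Lemma 7, with $N>n/4$, when $n\epsilon^2$ is at most a small constant. In between we must show $T(n,\epsilon)=\Omega(n)$. For $n\ge4C_1$ this follows from $T(n,\epsilon)\ge T(n,\sqrt{C_1/n})$ and (a). For smaller $n$ it follows from $T\ge1$. ■

## 4. Convex minimization on the simplex

Theorem 2 makes no assumption about how the answers are produced, so they may be subgradients. The standard method for this problem is entropic mirror descent, with $O(\log n/\epsilon^2)$ calls (Nemirovski and Yudin, 1983; see also Ben-Tal et al., 2001).

**Theorem 8** *Consider deterministic methods that minimize a convex function over $\mathcal S^n$ to within $\epsilon$, using an oracle for values and subgradients. Assume that the function is defined on $\mathbb R^n$ and is $1$-Lipschitz in the $\ell_1$ norm. Under the conditions of Theorem 1, the optimal number of calls satisfies both bounds of part (a) and the upper bound of part (b).*

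**Proof** Subgradients of such a function $\varphi$ lie in $[-1,1]^n$. Applying (1) to a minimizer $\mathbf d$ gives an index $j$ with $\varphi(\mathbf d_j)-\varphi(\mathbf d)\le\mathbf u_j^\top(\mathbf d_j-\mathbf d)\le\epsilon$. This proves the upper bounds.

For the lower bound we use the resisting oracle of Nemirovski and Yudin (1983). Take $t$ as in the proof of Theorem 1(a), and fix $t$ columns of the matrix of Lemma 6. Whatever signs are given to these columns, their value is below $-\epsilon-t\zeta$ for some fixed $\zeta>0$.

At query $\mathbf d_j$, choose an unused column and a sign that maximize the edge, and call the result $\mathbf g_j$. Answer according to $\varphi_j(\mathbf d)=\max_{l\le j}(\mathbf g_l^\top\mathbf d-l\zeta)$. All later pieces are strictly smaller at $\mathbf d_j$, so every answer is valid for $\varphi_t$. Now $\varphi_t(\mathbf d_j)\ge-t\zeta$ for all $j\le t$, whereas $\min\varphi_t<-\epsilon-t\zeta$. Counting the output as a last query, at least $t$ calls are needed. The rounding of $t$ is absorbed in $C$. ■

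Two matters remain open. Our constants are large and each iteration solves a convex program, so we do not claim that the algorithm is practical. Also, when $n\epsilon^2$ stays bounded we obtain only the order of $T(n,\epsilon)$. We expect that a leading constant exists there too.

**Conjecture** *For every fixed $c>0$, the ratio $T(n,c/\sqrt n)/n$ converges as $n\to\infty$.*
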